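# Delay and Stability of Large Random Access Networks with Adaptive Relays: The Value of One Status Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ buffered relays that share a slotted random access channel. The relays are adaptive but memoryless: each selects its transmission probability from the empty/non-empty status of at most $d$ other relays. Arrivals are independent Poisson streams with known rates of order $1/N$ and fixed total rate $\lambda$. The channel belongs to a symmetric multipacket reception family that contains the collision channel and equal-power Rayleigh fading. Let $\lambda^*$ be its ALOHA limit, which is $1/e$ for the ideal collision channel. For $\lambda<\lambda^*$ and large $N$, we prove that the smallest achievable mean delay is $\Theta(N)$ for $d=0$ and $\Theta(\log(2N/d))$ for every $d\ge1$. Thus a single status bit reduces the delay from linear to logarithmic, and observing $N^{0.99}$ relays improves it by only a constant factor. For $\lambda>\lambda^*$ and large $N$, non-adaptive relays are unstable and the delay of adaptive relays is $\Omega(N/d)$. On the collision channel, one bit nevertheless stabilizes every fixed load below the capacity of a centralized scheduler, once $N$ is large.

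## 1. Introduction

In a cooperative wireless network, relays store the packets that the destination missed and forward them later. When the relays use random access, their queues interact through interference. A transmission probability that is safe when all relays are busy is then wasteful when few of them are.

Dimitriou and Pappas [1] addressed this with adaptive relays. A relay learns one bit, namely whether its neighbor is empty, and transmits with a higher probability when it is. They derived the stability region and the delay of two such relays. Among the problems they left open are the delay for an arbitrary number of relays and the choice of transmission parameters that minimizes it. Behind both lies the question of how much the bit is worth. With two relays it describes the whole competition. In a large network it describes a vanishing part of it, so one might expect its value to disappear. We show that the opposite happens.

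### 1.1. Related work

Exact delay results for interacting queues are essentially confined to two nodes, where symmetry or boundary value problems can be used [1–4]. For status-dependent access, [2] gives the stability region of two and three nodes, and the delay-optimal probability for two symmetric nodes with capture. For many nodes, stability has been studied through stochastic comparison and mean-field limits [5–8]. Mohan, Gopalan and Kumar [9] obtain throughput-optimal schedules from status bits on several classes of conflict graphs. Their schedules avoid collisions, whereas here every relay interferes with all the others and may observe only one.

More is known for nodes that remember channel feedback. Superlinear polynomial backoff is stable at every load below one [10]. Raghavan and Upfal [11] achieve logarithmic delay at small loads, and Goldberg, MacKenzie, Paterson and Srinivasan [12] achieve constant delay below $1/e$. Ouyang and Teneketzis [13] obtain full throughput with linear delay. We do not improve on these protocols. We determine what is possible in the class of [1], where a relay has no counter, no clock and no record of past collisions.

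Two ideas are borrowed. Running a fast but unstable protocol and resetting it on rare occasions comes from [11, 12], where the reset relies on memory. Bounding the probability of a long period without successes is the classical route to instability in infinite populations [14, 15]; see [16] for the recent general result. The question itself parallels the trade-off between delay and information in load balancing [17].

### 1.2. Contribution

Our results are asymptotic in $N$. They assume Poisson arrivals with known, comparable rates, and the symmetric channel of Section 2.

#### 1.2.1. Stability analysis

Non-adaptive relays cannot carry a load above $\lambda^*$. On the collision channel, one bit per relay multiplies this limit by $e$, which is the most that any scheduler can achieve (Theorem 1).

#### 1.2.2. Delay analysis

For $\lambda<\lambda^*$ we find the optimal mean delay, up to constant factors, for every number $d$ of status bits (Theorem 2). For $d=1$ it is attained by a rule of the type proposed in [1], in which an empty neighbor never lowers the transmission probability. The lower bound for $d\geq1$ holds even when exact queue lengths are observed. The threshold $\lambda^*$ is sharp, since above it the delay is at least of order $N/d$. We know of no earlier bounds of this kind for adaptive random access.

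Section 2 describes the model. Sections 3 and 4 treat stability and delay, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Model description and notation

### 2.1. Network model

There are $N$ relays with infinite buffers and one destination. Let $Q_i(t)$ be the queue length of relay $i$ at the start of slot $t$, and let $|Q|=\sum_iQ_i$. In each slot the relays transmit, the decoded packets leave, and then new packets arrive. The arrivals at relay $i$ are Poisson with mean $\lambda_i$, independently across relays and slots. For a fixed $\kappa\ge1$,
$$\sum_i\lambda_i=\lambda,\qquad \frac{\lambda}{\kappa N}\le\lambda_i\le\frac{\kappa\lambda}{N}.$$
This stream represents both the relay's own and its overheard traffic. Unlike [1], we take it to be independent of the channel.

### 2.2. Physical layer model

If $n$ relays transmit, each packet is decoded with probability $ab^{n-1}$, where $0<a\le1$, $0\le b<1$ and $0^0=1$. At most $M$ packets are decoded in a slot. Decoding is symmetric in the transmitters and uses fresh randomness in each slot.

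The case $b=0$ is the collision channel. Rayleigh fading with equal mean powers and SINR threshold $\gamma$ gives $b=1/(1+\gamma)$ and $M\le1+1/\gamma$. The factor $a$ accounts for noise and for slots in which the destination listens to the sources. Put
$$c=1-b,\qquad \lambda^*=\frac{a}{ce},\qquad \ell=\log N .$$
If the relays transmit independently with probabilities $p_j$, relay $i$ succeeds with probability
$$a\,p_i\prod_{j\ne i}(1-cp_j).\tag{1}$$
Since $a\Gamma e^{-c\Gamma}\le\lambda^*$ for all $\Gamma\ge0$, it follows that
$$\text{the relays with }p_i<x\text{ have at most }\lambda^*e^{x}\text{ departures per slot in expectation.}\tag{2}$$

### 2.3. Adaptive policies

A *$d$-bit policy* assigns to each relay $i$ a set $\mathcal W_i$ of at most $d$ other relays, which it *watches*. A non-empty relay transmits, independently of the others, with a probability that depends only on its identity and on which relays of $\mathcal W_i$ are currently empty. The sets and the probabilities may be designed using $N$, the channel and the rates. A policy is *monotone* if emptying a watched relay never lowers a transmission probability.

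By Little's law, the mean delay under a stationary distribution $\pi$ is $\mathbb E_\pi|Q|/\lambda$. Let $D(N,d)$ be its infimum over all $d$-bit policies and their stationary distributions, with $\inf\emptyset=\infty$.

Throughout, $\lambda,\kappa,a,b,M$ are fixed, implied constants may depend on them, and $N$ is sufficiently large. The *drift* of a quantity is its conditional expected change in one slot. Auxiliary symbols are local to the section or appendix that defines them.

## 3. Throughput and stability analysis

**Theorem 1.** *The following hold for all sufficiently large $N$.*

1. *If $\lambda>\lambda^*$, no $0$-bit policy has a stationary distribution.*
2. *If $b=0$ and $\lambda<a=e\lambda^*$, there is a one-bit policy under which $Q$ is positive recurrent.*

When $b=0$, no scheduler delivers more than $a$ packets per slot on average, so part 2 cannot be extended to $\lambda>a$. Part 1 is proved in Appendix B. We now prove part 2.

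### 3.1. The policy

Choose $\varepsilon>0$ with $\lambda<ae^{-\varepsilon}-\varepsilon$, and an integer $H\ge\max\{2,\kappa\lambda/\varepsilon^2\}$. Arrange the relays in chains of lengths between $H$ and $2H$. The first relay of a chain is its *gate*, and the others are *followers*. We specify the odds $p/(1-p)$ of transmitting.

- A follower watches its predecessor. It uses odds $\theta=N^{9/10}$ if the predecessor is empty, and is silent otherwise.
- Gate $g$ watches the last relay of its chain. It uses odds $\lambda_g/\varepsilon$ if that relay is non-empty, and is silent otherwise.

A non-empty follower with an empty predecessor is *active*. A chain containing an empty relay is *open*. An active follower collides with almost every attempt of a gate, and so keeps other chains from opening. In this way collisions play the role of carrier sensing.

The odds of the gates sum to at most $\varepsilon$. Let $s$ be $a$ times the probability that nobody transmits in the current state. By (1), each non-empty relay succeeds with probability $s$ times its odds. The Markov chain is irreducible: one can fill the last relays, empty the gates and then empty the followers in order, and every state is reachable from $0$ in one slot.

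### 3.2. Stability of the queues

We use the fluid limit criterion [18, 19]. Scale time and space by $|Q(0)|\to\infty$, with $N$ fixed. If all limit paths $q(\cdot)$ vanish after a common finite time, then $Q$ is positive recurrent.

Include in the limit the time spent in each pattern $(\min\{Q_i,3\})_i$. At almost every fluid time, the derivatives of these occupation times form a probability distribution, whose expectation we write $\langle\cdot\rangle$. By the martingale law of large numbers, $q_i'$ is $\lambda_i$ minus the average success probability of relay $i$, and
$$\langle\text{drift of }f\rangle=0\quad\text{for every function } f \text{ of } (\min\{Q_i,2\})_i.\tag{3}$$
If $q_i>0$, then $i$ and all later relays of its chain are non-empty $\langle\cdot\rangle$-almost surely. Indeed, while $i$ is non-empty, the first empty relay after $i$ can only move down the chain, and it does so at a positive rate.

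Put $x_g=\varepsilon q_g/\lambda_g$ and
$$y_g=\big\langle s\,\mathbf 1\{g\text{ or the last relay of its chain is empty}\}\big\rangle,\qquad y=\max_g y_g .$$
Then $x_g'=\varepsilon-\langle s\rangle+y_g$. If $x_g>0$, then $y_g=0$. If $x_g=0$, then $x_g'=0$, so $y_g=\langle s\rangle-\varepsilon=y$. Hence, almost everywhere,
$$(\min x)'=\varepsilon-\langle s\rangle+y,\qquad(\max x-\min x)'=-y\,\mathbf 1\{\max x>0\}.\tag{4}$$
Set $y_0=4H\kappa\lambda/(N\theta)$.

**Lemma 1.** *If $y\le y_0$, the $\langle\cdot\rangle$-probability that two or more followers are active is $o(1)$ as $N\to\infty$, uniformly over fluid limits and times.*

*Proof.* See Appendix A. ∎

Let $F$ be the total fluid at the followers, and let
$$\mathcal L=F+\min x+\frac{\lambda+1}{y_0}(\max x-\min x).$$
For fixed $N$ this is comparable to $|q|$. Suppose $q\neq0$. There are three cases.

*Case $y\le y_0$.* When no follower is active, $s\ge ae^{-\varepsilon}$, so such states have probability at most $e^\varepsilon\langle s\rangle/a$. When exactly one is active, it succeeds with probability at least $ae^{-\varepsilon}\theta/(1+\theta)$. By Lemma 1, the followers have throughput at least $ae^{-\varepsilon}-\langle s\rangle-o(1)$. Now (4) gives $\mathcal L'\le\lambda-ae^{-\varepsilon}+\varepsilon+o(1)<0$.

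*Case $y>y_0$ and $\max x>0$.* Here $\min x=0$, and (4) gives $\mathcal L'\le-1$.

*Case $y>y_0$ and $\max x=0$.* Consider a chain whose followers hold fluid. Its last relay is non-empty, so some follower is active whenever its gate is empty. Its followers therefore have throughput at least $\theta y_0$, while their arrival rate is at most $\theta y_0/2$. The follower fluid of each remaining chain is zero and has derivative zero. Thus $\mathcal L'\le-\theta y_0/2$.

In every case $\mathcal L'$ is below a fixed negative number. This proves part 2 of Theorem 1. ∎

**Remark 1.** The gates make this policy non-monotone. The proof also uses that their odds are exactly proportional to their arrival rates. The policy of the next section is monotone and does not use the individual rates.

## 4. Delay analysis

**Theorem 2.** *The following hold for all sufficiently large $N$, with constants independent of $N$ and $d$.*

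1. *If $\lambda<\lambda^*$, then*
$$D(N,0)=\Theta(N),\qquad D(N,d)=\Theta\Big(\log\frac{2N}{d}\Big)\quad(1\le d\le N-1),$$
*and the upper bounds are attained by monotone policies.*
2. *If $\lambda>\lambda^*$, then $D(N,d)=\Omega(N/d)$ for $1\le d\le N-1$.*

*The lower bounds for $d\ge1$ remain valid if a relay may use the exact lengths of its own queue and of the queues it watches.*

The lower bounds and the case $d=0$ are proved in Appendix B. Here we prove the upper bound, first for $d=1$.

Logarithmic delay calls for transmission probabilities of order at least $1/\log N$. Such probabilities eventually jam the channel, and the difficulty is to recover without memory. The argument has three steps.

- **Step 1.** From a good state, the network runs well for $N^A$ slots, where $A$ is as large as we please (Lemma 2).
- **Step 2.** From any state, it soon becomes either good or heavily jammed (Lemmas 3 and 4).
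- **Step 3.** In a heavy jam, a few aggressive relays can block the channel until almost all relays are non-empty. Almost all relays are then silenced by their neighbors, and the network restarts (Lemma 5).

The recovery time is a power of $N$ whose exponent does not depend on $A$.

### 4.1. The policy and preparatory results

Fix $\delta\in(0,1/4)$ with $\lambda^*e^{-4\delta}>\lambda$, and put $\Lambda=50\kappa\lambda/(ac)$. Let $k=\Theta(\ell)$ be the largest integer with $(1+c)^{-k}\ge\Lambda/N$. Let
$$K=\lceil C\ell\rceil,\qquad m=\lfloor\delta K\rfloor .$$
We take the constant $C$ large, and then $N$ large. Implied constants do not depend on $C$, and we often use $K=o(\ell^2)$.

- There are $k$ *breakers*. They watch nobody and transmit with probability $1/(1+c)$ when non-empty.
- The other relays are *followers*, arranged in $m$ chains whose lengths differ by at most one. A follower is *active* if it is non-empty and either is first in its chain or has an empty predecessor. Active followers transmit with probability $1/(c(K+1))$. The others are silent.

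This one-bit policy is monotone, and $Q$ is irreducible and aperiodic. A *cluster* is a maximal run of non-empty followers in a chain. Its first relay, the *head*, is its only active member, so a cluster never splits. A *gap* is an empty follower that is not last in its chain.

| Symbol | Explanation |
|---|---|
| $B$ | Number of packets at the breakers |
| $j$ | Number of non-empty breakers |
| $G$ | Number of gaps |
| $X$ | Number of clusters; $X\le m+G$ |
| $\varphi$ | $(a/c)(1+c)^{-j}(1+1/K)^{-X}$ |

By (1), each head succeeds with probability $\varphi/K$, and each non-empty breaker with probability $c\varphi$.

We will label the clusters present at a reference time as *old* or *young*. Thereafter we process the departures of each slot and then its arrivals one by one. A cluster keeps its label under departures. A cluster formed by an arrival is old exactly when it contains an old cluster. Thus the number of old clusters never increases. Let $Y$ be the number of packets in young clusters.

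A state is *good* if $B=0$ and it can be labeled with at most $3\delta K$ old clusters and at most $K$ young clusters, each young cluster being a single packet. A state is *jammed* if $\varphi\le\ell^{14}/N$ and $B\le10\ell$.

**Lemma 2.** *Fix an integer $A\geq1$ and take $C$ sufficiently large. There are weights $w_i\in[1,\ell]$ on the followers with the following property. Start from a good state, labeled as above, and let $W=\sum w_iQ_i$, summed over the old clusters. There is a stopping time $\tau$ with $\mathbb P(\tau\le N^A)\le N^{-A}$, before which $Y+B\le2K$ and $W$ has drift at most $-1/N$ whenever $W>0$.*

*Proof.* See Appendix C. ∎

We call the slots before $\tau$ the *quiet period*.

**Lemma 3.** *The function $V=B+\frac c2K\log(1+G/K)$ has drift at most $-1/N$ when $B>0$. Hence the mean time until $B=0$ is at most $NV\le N(B+K\ell)$.*

*Proof.* The drift of $G$ is at most $X\varphi/K-\lambda G/(2\kappa N)$. By concavity, $X\le K+G$ and $j\ge1$, the drift of $V$ is at most
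$$\frac{\kappa\lambda k}{N}-\frac{cj\varphi}{2}-\frac{c\lambda}{4\kappa N}\,\frac{KG}{K+G}.$$
If $G\ge K$, the last subtracted term is at least $2\kappa\lambda k/N$ for large $C$. If $G<K$, then $X\le2K$. Since $j(1+c)^{k-j}\ge ck$, we then have $j\varphi\ge ae^{-2}k\Lambda/N$, so the middle term is at least $2\kappa\lambda k/N$. ∎

**Lemma 4.** *From any state with $B=0$, a good or jammed state is reached within $2N^3$ slots with probability at least $1/2$.*

*Proof.* See Appendix D. ∎

**Lemma 5.** *From any jammed state, a good state is reached within $N^2$ slots with probability at least $N^{-r}$, where $r$ does not depend on $C$.*

*Proof.* See Appendix E. ∎

### 4.2. The mean delay with one bit

The positive integers $r_0,r_1,r_2$ below depend on neither $A$ nor $C$. We may therefore set $A=r_0+2r_1+r_2+5$.

Let $\sigma$ be the first time the state is good. From a state with $B=0$, run for $3N^3$ slots and then wait until $B=0$ again. By Lemmas 3–5, this trial has mean length $O(N^4)$ and meets a good state with probability at least $N^{-r}/2$. Repeating it gives
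$$\mathbb E\sigma\le N^{r_0}\quad\text{whenever }B(0)=0.\tag{5}$$

Put
$$\Phi=\sum_{\text{followers}}w_iQ_i+N^2V\ \ge\ |Q|,\qquad T=N^{r_0+5}.$$
Each arrival or departure changes $\Phi$ by at most $2N^2$, so its drift is always at most $N^3$. We claim that
$$\mathbb E[\Phi(T)-\Phi(0)]\le-1\quad\text{if }|Q(0)|>2MT+2K.\tag{6}$$

Until $B$ first vanishes, the drift is at most $\lambda\ell-N\le-1$. This proves (6) if $B(0)>MT$. Otherwise the followers hold more than $2K$ packets throughout $[0,T]$. In the quiet period starting at $\sigma$, and up to time $T$, we then have $W>0$, so $W$ has drift at most $-1/N$.

The remainder $\Phi-W$ is non-negative and is $O(N^2K\ell)$ during the quiet period. When that period ends, or at time $T$ if earlier, its mean is at most $N^3$, because the largest of $T$ Poisson batches has mean $O(\ell)$. By (5) and Lemma 2, the slots of $[0,T)$ not yet accounted for number at most $N^{r_0}+1$ on average. Thus the left side of (6) is at most $-T/N+2N^3(N^{r_0}+2)\le-1$.

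Let $J=N^3T$. Always $\mathbb E|\Phi(T)-\Phi(0)|^3\le J^3$, and $\Phi\le J$ in the states excluded from (6). Expanding the cube gives, from every state,
$$\mathbb E[\Phi(T)^3-\Phi(0)^3]\le-\Phi(0)^2+O(J^4).$$
Foster's criterion and the associated moment bound [20, Chapters 11 and 14] now give positive recurrence and
$$\mathbb E_\pi\Phi^2=O(J^4)\le N^{2r_1}.$$

Start from $\pi$. Lemma 3 and (5) give $\mathbb E\sigma\le N^{r_1}+N^{r_0}$. Let $\sigma'$ be the first time from $\sigma$ on at which $W=0$ or the quiet period ends. Then
$$\mathbb E(\sigma'-\sigma)\le N\,\mathbb EW(\sigma)\le N\big(\mathbb E_\pi\Phi+\lambda\ell\,\mathbb E\sigma\big),$$
so $\mathbb E\sigma'\le N^{r_2}$. If $\sigma'\le N^A$ and the quiet period lasts more than $N^A$ slots, no old cluster is left at time $N^A$, and $|Q(N^A)|\le2K$. By stationarity, $\pi(|Q|>2K)\le2N^{r_2-A}$. The Cauchy–Schwarz inequality yields
$$\mathbb E_\pi|Q|\le2K+N^{r_1}\big(2N^{r_2-A}\big)^{1/2}\le2K+1 .$$
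Hence $D(N,1)=O(\log N)$.

### 4.3. The mean delay with $d$ bits

Let $N_0$ be a size from which the preceding bound holds with $2\kappa$ in place of $\kappa$. Put $g=\lfloor(d+1)/2\rfloor$ and $n=\max\{N_0,\lceil N/g\rceil\}$. Divide the relays into $n$ ordered groups of nearly equal size, each with at most $g$ members.

Treat each group as one relay of the one-bit policy for $n$ relays, and let its first non-empty member transmit on its behalf. A relay needs to watch only its own group and the preceding one, that is, at most $2g-1\le d$ relays. The policy is monotone. The group totals form exactly the $n$-relay model with parameter $2\kappa$, so the delay is $O(\log n)=O(\log(2N/d))$. Together with Appendix B, this proves Theorem 2. ∎

## 5. Conclusions and future work

For large networks with comparable Poisson traffic on a symmetric channel, we determined the order of the optimal delay of memoryless adaptive relays at every load below $\lambda^*$. The first status bit reduces it from $N$ to $\log N$, while further bits only reduce it to $\log(2N/d)$. On the collision channel, one bit also raises the stable throughput to that of a centralized scheduler.

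The constants in our constructions are large, and we make no claim about small networks. Open problems include the delay at $\lambda=\lambda^*$, a matching upper bound above $\lambda^*$, and the one-bit capacity for $b>0$ or for monotone policies.

## Appendix A. Proof of Lemma 1

Constants here may depend on $\varepsilon$ and $H$. Let $n_*$ be the number of open chains, $n_0$ the number of empty gates, and $n_1$ the number of gates holding at most one packet. An open chain has an empty last relay or an active follower. Since the total throughput is at most one,
$$\langle sn_0\rangle\le\langle sn_*\rangle\le Ny_0+1/\theta=O(1/\theta).\tag{7}$$

*Few gates are nearly empty.* A gate departure has probability at most $s$ and raises $n_0$ or $n_1$ by at most one. Each gate receives an arrival with probability $\Theta(1/N)$. At least $n_1-n_*$ gates hold exactly one packet and are not silent. Consequently, for constants $\gamma,\gamma'>0$,
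$$\begin{aligned}
\text{drift of }n_0^2&\le s(2n_0+1)-\gamma n_0^2/N,\\
\text{drift of }n_0&\ge\gamma s(n_1-n_*)/N-\gamma'n_0/N,\\
\text{drift of }n_1^2&\le s(2n_1+1)-\gamma n_1(n_1-n_0)/N.
\end{aligned}$$
By (3) and (7), these give successively $\langle n_0^2\rangle=O(N)$, $\langle sn_1\rangle=O(N^{1/2})$ and $\langle(n_1-n_0)^2\rangle=O(N^{3/2})$. Therefore
$$\langle n_1\rangle=O(N^{3/4}).\tag{8}$$

*A potential.* Call a state *tidy* if its empty relays form a single, possibly empty, interval of one chain. A tidy state has at most one active follower. Call a state *split* if it arises from a tidy state by adding one packet at an interior relay of that interval. Call all other states *untidy*.

In each open chain, count the relays from the first empty one to the end, and let $U\le2Hn_*$ be the total. Define
$$f=\begin{cases}0&\text{in tidy states,}\\ \ell^2\theta/N&\text{in split states,}\\ 1+\log(1+U)&\text{in untidy states.}\end{cases}$$
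Note that $f=O(\ell)$ and $\ell^2\theta/N=o(1)$.

The event that a gate delivers its only packet while some chain is already open has probability $O(sn_1n_*/N)$. Outside this event, the contributions to the drift of $f$ are as follows.

- A tidy state becomes split only after an arrival in its open chain, and untidy only after two. The contribution is $o(1/N)$.
- A split state becomes untidy only after an arrival in its open chain. It has at most two active followers, so the added packet leaves with probability $\Omega(1/\theta)$. The contribution is $O(\ell/N)-\Omega(\ell^2/N)$.
- In an untidy state, $U$ cannot increase. It decreases by at least one for each open chain whose first empty relay receives a packet. The contribution is at most $-\Omega(n_*/N)/(1+U)=-\Omega(1/N)$.

Thus the drift of $f$ is at most
$$-\Omega(1/N)\,\mathbf 1\{\text{not tidy}\}+o(1/N)+O(\ell sn_1n_*/N).$$

Let $z=N^{4/5}$ and $\chi=(1-n_1/z)^+$. The positive part of the change of $\chi$ has mean $O(n_1/(Nz))$. Apply (3) to $f\chi$, using $\chi n_1\le z$ and $\chi\ge1-n_1/z$. With (7) and (8), we obtain
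$$\langle\mathbf 1\{\text{not tidy}\}\rangle\le o(1)+O\big(\ell z\langle sn_*\rangle\big)+O\big(\ell\langle n_1\rangle/z\big)=o(1).\qquad∎$$

## Appendix B. Non-adaptive relays and the lower bounds

In a stationary regime, relay $i$ has departure rate $\lambda_i$. Write $L=\mathbb E_\pi|Q|\ge\lambda$. In this appendix $K\ge1$ is a free parameter.

### B.1. The case $d=0$

Let $p_i$ be the fixed transmission probabilities. We first show that, if a stationary distribution exists and $p_i\ge1/K$ for at least $\eta N$ relays, then $K\ge\gamma(\eta)N$ for some $\gamma(\eta)>0$.

For some integer $r\ge0$, the set $F_r=\{i:2^r\le Kp_i<2^{r+1}\}$ has at least $\eta N/(2(r+1)^2)$ members. Put $x=2^rN/K$. While all of them are non-empty, (1) bounds the success probability of each by
$$\frac{2e}{N}\,x\exp\Big(-\frac{c\eta x}{2(r+1)^2}\Big).$$
If $N/K$ exceeds a large constant, this is below $\lambda/(2\kappa N)$, whatever $r$ is. From any state, one large batch of arrivals can make all these queues long. By comparison with random walks of positive drift, they then grow forever with probability at least $1/2$. This contradicts stationarity and proves the assertion.

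If $\lambda>\lambda^*$, choose a constant $K$ with $\lambda^*e^{1/K}<\lambda$. By (2), a positive fraction of the relays have $p_i\ge1/K$. The assertion then proves part 1 of Theorem 1.

In general $L\ge\sum_i\mathbb P(Q_i>0)\ge\sum_i\lambda_i/p_i$. So at least half of the relays have $p_i\ge\lambda/(2\kappa L)$, and the assertion gives $L=\Omega(N)$.

Conversely, let $\lambda<\lambda^*$ and choose $cp_i=\lambda_i/(\lambda+\lambda_i)$. By (1), a non-empty relay $i$ succeeds with probability at least $\lambda_i\lambda^*/\lambda$. The drift of $Q_i^2/\lambda_i$ is then at most $O(1)-\Omega(Q_i)$. Summing over $i$ gives positive recurrence and $L=O(N)$.

### B.2. The case $d\ge1$

We allow the probabilities to depend on exact queue lengths. We may assume $L\le\varepsilon N/d$ for a small constant $\varepsilon$, since otherwise both lower bounds hold. In particular, $N/d\geq\lambda/\varepsilon$ is large.

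Let $R$ be the state of the stationary network after the departures of slot $0$. It is independent of the arrivals in slots $0,1,\ldots$. For a relay with $R_i=0$, let $p_i$ be the probability it would use if it held one packet and its watched queues were as in $R$. Put
$$F=\{i:R_i=0,\ p_i\ge1/K\},\qquad\lambda_F=\sum_{i\in F}\lambda_i .$$

**Small delay requires many aggressive relays.** Consider the packets arriving in slots $0,\ldots,t-1$, where $t\le N$. Call such a packet at relay $i$ *disturbed* if one of the following holds:

1. $R_i>0$;
2. another of these packets arrives in $\mathcal W_i\cup\{i\}$;
3. some $j\in\mathcal W_i$ with $R_j>0$ has a departure in slots $1,\ldots,t-1$.

The first two kinds have expected numbers $O(L)$ and $O(dt^2/N)$.

The third kind needs care, because departures may depend on the new arrivals. For $I\subseteq\{j:R_j>0\}$, let $n(I)$ count the packets arriving at relays that watch a member of $I$. Given $R$, it is Poisson with some mean $\mu(I)$, so $\mathbb E[e^{n(I)-2\mu(I)}\mid R]\le1$. There are at most $2^{|R|}$ sets $I$, and Jensen's inequality gives
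$$\mathbb E\max_I\,[n(I)-2\mu(I)]\le L .$$
Let $I^*$ be the set of relays with $R_j>0$ that do have a departure. By stationarity, $\mathbb P(j\in I^*)\le\lambda_jt$, so
$$\mathbb E\mu(I^*)\le t\sum_i\lambda_i\sum_{j\in\mathcal W_i}\lambda_jt=O(dt^2/N).$$
The expected number of disturbed packets is therefore $O(L+dt^2/N)$.

An undisturbed packet is transmitted with probability $p_i$ in every slot until it leaves or time $t$ is reached. Consider the undisturbed packets outside $F$ that leave by time $t$. Their expected number is at most $\lambda t\cdot t/K$, and by (2) it is also at most $t\lambda^*e^{1/K}$. On average at most $L$ packets remain at time $t$. Hence
$$\mathbb E\lambda_F\ge\lambda-\min\{\lambda t/K,\ \lambda^*e^{1/K}\}-O(L/t+dt/N).$$

Take $t=\lceil C_1L\rceil$ with $C_1$ large, and then $\varepsilon$ small. For any $\lambda$ we may choose $K=2t=O(L)$. If $\lambda>\lambda^*$, we may instead choose a constant $K$. In both cases, since $\lambda_F\le\lambda$, there is a constant $\eta>0$ with
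$$\mathbb P(\lambda_F\ge\eta)\ge\eta.\tag{9}$$

**Aggressive relays jam the channel.** Choose $n_0$ such that $nab^{n-1}\le1/2$ for all $n\ge n_0$. Suppose that $h\ge n_0$ relays each transmit with probability at least $1/K$, and put $x=h/K$. Whatever probabilities the other relays use, nothing is decoded with probability at least
$$e^{-\omega(x)}:=\max\Big\{\tfrac12\big(1-e^{-x/(2n_0)}\big)^{n_0},\ 1-C_2e^{-cx/2}\Big\}.$$
For the first bound, divide the $h$ relays into $n_0$ nearly equal groups and require a transmission from each. For the second, use $nab^{n-1}\le C_2(1-c/2)^n$. The function $\omega$ is non-increasing and integrable on $(0,\infty)$.

Condition on $R$ with $\lambda_F\ge\eta$. Among the arrivals of slots $0,\ldots,u-1$, let $S(u)$ count those at $F$. Let $P(u)$ count the ordered pairs of distinct arrivals at relays $i$ and $j\in\mathcal W_i\cup\{i\}$.

By the strong law and a sufficiently large batch in slot $0$, with probability at least a constant $2\gamma>0$,
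$$S(u)\ge n_0+\eta u/2\quad\text{for all }u\ge1.$$
Also $\mathbb EP(u)=O(du^2/N)$. Markov's inequality at the powers of two gives
$$\mathbb P\big(P(u)>\eta u/4\text{ for some }u\le T\big)=O(dT/N).$$
This is at most $\gamma$ for $T=\lfloor\varepsilon_1N/d\rfloor$ with $\varepsilon_1$ a small constant.

Fix arrivals for which the lower bound on $S$ and the bound $P(u)\le\eta u/4$ hold up to $T$. If slots $1,\ldots,u-1$ contain no departure, at least $S(u)-P(u)\ge n_0+\eta u/4$ relays of $F$ hold one packet and see their watched queues as in $R$. So slots $1,\ldots,T-1$ contain no departure with probability at least
$$\exp\Big(-\sum_{u\ge1}\omega\big(\eta u/(4K)\big)\Big)=e^{-O(K)}.$$
In that event $|Q(T)|\ge\eta T/2$. By (9) and stationarity,
$$L\ge e^{-O(K)}\,N/d .$$
With $K=O(L)$ this gives $L=\Omega(\log(2N/d))$. With constant $K$ it gives $L=\Omega(N/d)$. ∎

## Appendix C. Proof of Lemma 2

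Appendices C–E use the notation of Section 4.1. Define the *defect*
$$Z=B+Y-(\text{number of young clusters}).$$
It vanishes exactly when $B=0$ and every young cluster is a single packet.

**Lemma 6.** *Suppose $Z(0)=0$, and let $\tau$ be a stopping time before which $Y\le\ell^3$ and $\varphi\ge\varphi_0$. If $\rho\ge2$ and $\rho^2\ell^5/N\le\varphi_0\le a/c$, then*
$$\sup_t\mathbb E\big[(\rho^{Z(t)}-1)\mathbf 1\{t\le\tau\}\big]=o(1).$$

*Proof.* Departures never increase $Z$. If $Z>0$, they decrease it with probability at least $\varphi_0/K$. In that case they multiply $\rho^Z$, in expectation, by at most $1-s$, where $s=\varphi_0/(2K)$.

An arrival increases $Z$ by at most two, and only if it lands at a breaker, or in or next to a young cluster. Given $n$ arrivals in the slot, each does so with conditional probability at most $\kappa(k+3Y+3n)/N$. The arrivals therefore multiply $\rho^Z$, in expectation, by at most $\mathbb E(1+xn)^n$, where $x=7\kappa\rho^2\ell^3/N$ and $n$ is Poisson with mean $\lambda$. As a function of $x\ge0$, this expectation is convex, finite near $0$ and equal to $1$ at $0$. So it is at most $1+\eta$, with $\eta=O(x)=o(s)$.

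The expectation $v_t$ in the statement thus satisfies $v_0=0$ and $v_{t+1}\le(1-s/2)v_t+\eta$. Hence $v_t\le2\eta/s=o(1)$. ∎

*The defect stays bounded.* Let $\tau$ be the first time that $Z\ge8A$ or $Y>(1+\delta)K$. Constants in the rest of this appendix may depend on $A$. Before $\tau$ we have $Y+B\le2K$ and $X\le(1+4\delta)K$, and so
$$\varphi\ge\varphi_0:=(a/c)e^{-2}2^{-8A}.$$
Lemma 6 with $\rho=N^{1/4}$ and a union bound give
$$\mathbb P\big(\tau\le N^A,\ Z(\tau)\ge8A\big)=o(N^{-A}).$$

*The young packets stay few.* Let $U=Y+hB$ with $h=\max\{1,2\lambda/(c\varphi_0)\}$. Its increment is at most
$$\xi=(\text{follower arrivals})-(\text{young departures})+h\,(\text{change of }B).$$
Suppose $t<\tau$ and $U\ge K+8Ah$, so that $Y\ge K$. If $B>0$, then $\mathbb E\xi\le-\lambda+o(1)$. If $B=0$, the young departures have mean at least
$$(Y-8A)\varphi/K\ge\lambda^*e^{-4\delta}-o(1).$$
In both cases $\mathbb E\xi$ is below a negative constant.

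The variable $|\xi|$ is at most $h(M+n)$, with $n$ Poisson. Hence there is $\gamma>0$, independent of $C$, such that $\mathbb Ee^{\gamma\xi}\le1$ in these states and $\mathbb Ee^{\gamma\xi}=O(1)$ in all states. It follows that $\mathbb Ee^{\gamma U(t\wedge\tau)}=O(te^{\gamma K})$ for $t\geq1$, and
$$\mathbb P\big(\tau\le N^A,\ Y(\tau)>(1+\delta)K\big)=O(N^Ae^{-\gamma\delta K})=o(N^{-A})$$
for large $C$.

*The old packets drain.* Put $H=4\kappa\lambda/(\delta\varphi_0)$ and $w_i=(1+Hm/N)^{e_i}$, where $e_i\le N/m$ is the number of relays after $i$ in its chain. Then $1\le w_i\le e^H\le\ell$. The weights from $i$ to the end of its chain sum to at most $w_i(1+N/(Hm))$.

Before $\tau$, the departures from an old cluster with head $i$ and the arrivals inside it contribute at most
$$w_i\Big(\frac{\kappa\lambda}{N}+\frac{\kappa\lambda}{Hm}-\frac{\varphi_0}{K}\Big)\le-\frac{\varphi_0}{4K}$$
to the drift of $W$. Any other increase of $W$ requires an arrival at one of the $O(K)$ relays adjacent to old clusters. It is at most $e^H(Y+n)$ when the slot has $n$ arrivals, so its mean is $O(K^2/N)$. Thus the drift is at most $-1/N$ whenever an old cluster exists. ∎

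## Appendix D. Proof of Lemma 4

*First stage.* Label all initial clusters old, so that $Z(0)=0$. Let $\tau$ be the first time that $\varphi\le\ell^{14}/N$ or $Z>10\ell$. Before $\tau$ we have $X\le(K+1)\ell$ and $Y\le X+Z\le\ell^3$. Apply Lemma 6 with $\rho=2$. Since $N^32^{-10\ell}\to0$, with probability $1-o(1)$ one of the following holds:

- $\tau\le N^3$ and the state at $\tau$ is jammed;
- $\tau>N^3$ and $Z(N^3)=0$.

Also with probability $1-o(1)$, every relay receives a packet in each of the first $N$ blocks of $N^2$ slots. In a given chain, follow the last relay of the first old cluster. As long as the chain has an old cluster, this position never moves backward. It advances in each block until it reaches the end of the chain. So at time $N^3$ each chain has at most one old cluster.

It remains to consider a non-jammed state with $Z=0$, at most $m$ old clusters and $Y>K$. We restart time there.

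*Second stage.* Call an arrival at a follower that was empty at the start of the slot a *birth*. An *accident* is any of the following:

- an arrival at a breaker;
- an arrival within distance one of an end of a cluster present at the start of the slot;
- two arrivals in one slot within distance one of each other in a chain.

Stop at the first time $\sigma$ at which $Y\le K$, or $\varphi\le\ell^{14}/N$, or an accident has occurred, or births and departures together exceed $\ell^9$, or $N$ slots have passed. Before $\sigma$, an accident has probability $O(\ell^3/N)$ per slot.

Let $\hat Y$ be $Y(0)$ plus births minus young departures. Until an accident, $Z=0$ and $\hat Y=Y$. Let $\beta$ be the current mean number of births per slot, and $\beta_0$ its initial value. Before $\sigma$ we have $|\beta-\beta_0|=O(\ell^9/N)$.

With $x$ old clusters, the mean number of young departures is $f_x(Y)$, where
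$$f_x(y)=\frac ac\,\frac yK\,(1+1/K)^{-y-x}.$$
This is non-increasing on the integers $y\ge K$. So there is $y_x\in[K,\ell^3]$ such that
$$(y-y_x)\big(\beta_0-f_x(y)\big)\ge0\quad\text{for all integers }y\in[K,\ell^3].$$
In other words, up to a small error the drift pushes $Y$ away from $y_x$.

Let $\nu$ be the mean number of births and departures in the current slot. Before $\sigma$,
$$\ell^{14}/N\le\nu\le\beta+2f_x(Y).$$
Births are Poisson and independent of the departures. The squared increment of $\hat Y$ therefore has mean at least $\max\{\beta,e^{-\lambda}f_x(Y)\}\ge e^{-\lambda}\nu/3$. With $x$ held fixed, the drift of $(\hat Y-y_x)^2$ is at least
$$e^{-\lambda}\nu/3-O(\ell^{12}/N)\ge e^{-\lambda}\nu/4 .$$

The value of $x$ changes at most $m$ times. Moreover $\mathbb E\max_{t\le\sigma}\hat Y(t)^2=O(\ell^6)$, because the last increase is bounded by the largest of $N$ Poisson batches. Optional stopping gives
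$$\mathbb E\sum_{t<\sigma}\nu(t)=O\big((m+1)\ell^6\big)=O(\ell^8),\qquad\mathbb E\sigma=O(N/\ell^6).$$
The last three reasons for stopping thus have probabilities $O(\ell^{-3})$, $O(\ell^{-1})$ and $O(\ell^{-6})$. If none of them occurs, the state at $\sigma$ is good or jammed. ∎

## Appendix E. Proof of Lemma 5

We first show that, with probability $N^{-O(1)}$, no packet leaves until almost all gaps have been filled. We then let the breakers empty.

### E.1. Filling the gaps

The mean number of departures in a slot is
$$\psi=(cj+X/K)\varphi\le\frac ac(1+c)^{-j}g(X),\qquad g(x)=\Big(k+\frac xK\Big)(1+1/K)^{-x}.$$
The function $g$ is non-increasing on the non-negative integers. In every state, the probability of no departure is at least $e^{-O(\psi)}$. This is clear if $\psi\le1/2$. Otherwise $j+X/K=O(1)$, and nobody transmits with probability $\Omega(1)$.

A tilde will denote the process with the same initial state and arrivals but no departures. Let $\mu(t)=\mathbb E\tilde G(t)=\sum e^{-\lambda_it}$, summed over the initial gaps. Let $T_1=O(N\ell)$ be the first integer $t\ge N$ with $\mu(t)\le\delta K/8$. Given the arrivals,
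$$\mathbb P(\text{no departure before }T_1)\ge\exp\Big(-O\Big(\sum_{t<T_1}\tilde\psi(t)\Big)\Big).\tag{10}$$

*A schedule for the breakers.* Let $j_0$ and $X_0$ be the initial values of $j$ and $X$, and number the empty breakers $1,\ldots,k-j_0$. Let $i_0=O(\log\ell)$ be the least integer with $(1+c)^{i_0}\ge\ell^{14}$. Fix a constant $\gamma>0$ with $\gamma k\le\ell$ and $2\kappa\lambda\gamma\le\log(1+c)$. Put
$$t_i=\lceil N/\ell^{14}\rceil\quad(i\le i_0),\qquad t_i=\lceil\gamma(i-i_0)N/\ell\rceil\quad(i>i_0).$$
Let $\mathcal S$ be the event that, for each $i$, the $i$-th empty breaker receives a packet in the first $t_i$ slots. Since $t_i\le N$ and $k=\Theta(\ell)$,
$$\mathbb P(\mathcal S)\ge e^{-O(k)}\,\ell^{-14i_0}\,k!\,(\gamma/\ell)^k=N^{-O(1)}.$$
We condition on $\mathcal S$, which does not affect the arrivals at the followers.

*Slots $t<N$.* Select $X_1=\min\{(X_0-m)^+,\lceil(K+1)\ell\rceil\}$ initial heads that have empty predecessors. Because the initial state is jammed,
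$$(1+c)^{-j_0}(1+1/K)^{-X_1}=O(\ell^{14}/N).$$
Let $n(t)$ count the arrivals at these predecessors before time $t$. It is Poisson with mean at most $2\kappa\lambda K\ell t/N$, and $\tilde X(t)\ge X_1-n(t)$. Hence
$$(1+c)^{-j_0}\,\mathbb E\,g(\tilde X(t))=O(\ell^{15}/N)\,e^{2\kappa\lambda\ell t/N}.$$
For $t<\lceil N/\ell^{14}\rceil$ this gives $\mathbb E\tilde\psi(t)=O(\ell^{15}/N)$. For the remaining $t<N$, the schedule ensures that either $\tilde j(t)=k$ or
$$(1+c)^{\tilde j(t)-j_0}\ge\tfrac12\ell^{14}e^{2\kappa\lambda\ell t/N}.$$
In the first case $\tilde\psi(t)=O(k/N)$. Together the two cases give $\mathbb E\tilde\psi(t)=O(\ell/N)$. So the slots $t<N$ contribute $O(\ell)$ to the mean of the sum in (10).

*Slots $N\le t<T_1$.* All breakers are now non-empty, so $\tilde\psi=O(\ell/N)\,e^{-\tilde X/(2K)}$. An initial gap $i$ produces a head if it has received no packet and its successor has received one. This has probability $\Omega(e^{-\lambda_it})$. These events are independent for gaps whose positions have the same parity, and one parity class carries at least half of $\mu(t)$. Therefore
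$$\mathbb Ee^{-\tilde X(t)/(2K)}\le e^{-\Omega(\mu(t)/K)}.$$
By the definition of $T_1$,
$$\mu(t)\ge\frac{\delta K}{8}\,e^{\lambda(T_1-1-t)/(\kappa N)}.$$
The expectations above thus sum to $O(N)$, and these slots also contribute $O(\ell)$.

Given $\mathcal S$, the number of arrivals at a breaker before $T_1$ is stochastically at most one plus a Poisson variable of mean $O(\ell)$. By Markov's inequality and a Poisson tail bound, with conditional probability at least $1/2$ the sum in (10) is $O(\ell)$, $\tilde G(T_1)\le\delta K$, and every breaker receives $O(\ell)$ packets. By (10), with probability $N^{-O(1)}$ the real state at $T_1$ satisfies
$$G\le\delta K,\qquad Q_i=O(\ell)\ \text{ for every breaker } i.\tag{11}$$

### E.2. Emptying the breakers

Start from (11), and let $\tau$ be the first time that $B=0$ or $G>2\delta K$. Before $\tau$ we have $X\le3\delta K\le K$. The choice of $\Lambda$ then gives
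$$c\varphi\ge\frac ae(1+c)^{k-j}\frac{\Lambda}{N}\ge\frac{16\kappa\lambda(k-j+1)}{N}.\tag{12}$$

Let $U=1+\sum_{\text{breakers}}(2^{Q_i}-1)$. For a non-empty breaker, one slot multiplies $2^{Q_i}$, in expectation, by $(1-c\varphi/2)e^{\lambda_i}\le1-c\varphi/4$. By (12), the empty breakers add at most $c\varphi/8$ to the drift of $U$. So $U$ has drift at most $-c\varphi U/8$, and $\log U$ has drift at most $-c\varphi/8$. Consequently
$$\mathbb E\sum_{t<\tau}\varphi(t)\le\frac8c\log U(0)=O(\ell),$$
and (12) gives $\mathbb E\tau=O(N\ell)$.

The followers have $X\varphi/K\le\varphi$ departures per slot on average, hence $O(\ell)$ before $\tau$. For large $C$ this is at most $\delta K/4$. Only these departures create gaps, so $\mathbb P(G(\tau)>2\delta K)\le1/4$.

With probability at least $1/2$ we therefore reach, within $N^2/2$ slots, a state with $B=0$ and $X\le3\delta K$. Such a state is good. No implied constant in this appendix depends on $C$, and the lemma follows. ∎
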